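# Stably nonempty and bounded sets of Lagrange multipliers characterize Robinson's condition in Banach spaces

Claude

*Autonomous unpublished manuscript*

*Keywords:* Lagrange multipliers; Vector optimization; Gauvin's theorem; Robinson constraint qualification

ABSTRACT

Gauvin's theorem identifies the Mangasarian–Fromovitz condition with the nonemptiness and boundedness of the set of Lagrange multipliers. We prove a version of it for arbitrary closed convex constraint cones, or sets, in arbitrary Banach spaces. For a smooth scalar or vector problem, with the multiplier of the objective fixed, Robinson's condition holds at a stationary point $\bar x$ if and only if the multiplier set is nonempty and bounded for every nearby problem whose scalarization has a strict local minimum at $\bar x$. No uniform bound is assumed. The nearby problems are obtained by shifting the right-hand side, tilting the objective, and adding one fixed term of order $o(\|x-\bar x\|)$ which dominates the Taylor remainders. For $C^2$ data this term can be $\varepsilon\|x-\bar x\|^\alpha$ with any $1<\alpha<2$, while the statement is false for $\alpha=2$. We also treat set-valued constraints with closed convex graph.

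## 1. Introduction

Constraint qualifications are introduced as sufficient conditions for the existence of Lagrange multipliers. One of them is also necessary for a natural property of the multipliers. Let $\bar x$ be a local solution of the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\leqslant 0\ (i=1,\dots,m),\qquad h_j(x)=0\ (j=1,\dots,l),$$

with continuously differentiable data on $\mathbb R^n$. Gauvin [8] proved that the multiplier set at $\bar x$ is nonempty and bounded exactly when the condition of Mangasarian and Fromovitz [11] holds. Dutta and Lalitha [7] studied the corresponding question for vector problems in finite dimensions.

For a constraint $g(x)\in C$, where $g:X\to Z$ acts between Banach spaces and $C$ is closed and convex, the counterpart of this qualification is Robinson's condition [15],

$$(R)\qquad g(\bar x)\in\operatorname{int}\bigl(C+\nabla g(\bar x)(X)\bigr).$$

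Zowe and Kurcyusz [19] showed that $(R)$ makes the multiplier set nonempty and bounded. In the opposite direction one only obtains that $C-g(\bar x)+\nabla g(\bar x)(X)$ generates a dense cone. This gives $(R)$ if that cone has nonempty relative interior (see [3, Section 3.1], and [14] for related results), but not in general.

Durea, Dutta and Tammer [6] took up the question for vector problems with $C=-Q$, where $Q$ is a cone. They related bounded multiplier sets to a dual regularity condition when $Q$ is dually compact in the sense of [13], and they recovered Gauvin's equivalence when $Q$ has nonempty interior. They also pointed out that many natural cones have neither property. This is so for the positive cones of $\ell_r$ and $L^r(0,1)$, $1\leqslant r<\infty$, and for the cone $\{0\}$ of an infinite dimensional space.

The purpose of this paper is to find the form of Gauvin's theorem which needs no hypothesis on the cone or on the spaces. We show that $(R)$ holds if and only if the multiplier set is nonempty and bounded *stably*, that is, for the small perturbations described in Section 2 which keep $\bar x$ optimal (Theorem 3.2). The bound may depend on the perturbation. Consequently, a qualification which persists under small shifts of the right-hand side, and which gives nonempty bounded multiplier sets for all objectives strictly differentiable at $\bar x$, must imply $(R)$ (Corollary 3.2).

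This is deduced from a theorem about existence alone. If the perturbed problems have multipliers, then near a dense set of them the smallest multipliers are uniformly bounded and $C+\nabla g(\bar x)(X)$ is locally closed (Theorem 3.1). Under the regularity condition of [6] one gets an alternative for scalar problems: either $\nabla g(\bar x)(X)+Q=Z$, or even the Fritz John rule fails after an arbitrarily small perturbation (Corollary 3.1).

Testing a constraint system against many objectives is an idea of Gould and Tolle [9]. See Wachsmuth [18] for its use in connection with uniqueness of multipliers, and Kurcyusz [10] and Börgens, Kanzow, Mehlitz and Wachsmuth [4] for Banach spaces. For existence it leads to conditions of Guignard type, which involve the tangent cone of the feasible set. In convex analysis the closest result is Rockafellar's theorem [16], which deduces interiority from a bound on a subdifferential that is already uniform on a neighborhood.

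The passage from individual to uniform bounds suggests Baire's theorem. The difficulty is that, for nonlinear constraints, a limit of perturbations which keep $\bar x$ optimal need not keep it optimal. We therefore construct a perturbation which has no multiplier, but which is approximated *at any prescribed speed* by perturbations having multipliers of norm at most $k$. In its freedom of speed this resembles Bernstein's lethargy theorem. It rests on a connectedness property of normal cones, which we derive from the Brøndsted–Rockafellar theorem.

Section 2 fixes the notation and the perturbations. Section 3 contains the main results, with examples showing the role of each assumption. Section 4 deals with nonsmooth convex data. In Section 5 we show that, for constraints with compact derivative, the cone hypotheses of [6] cannot be avoided.

## 2. Preliminaries

Throughout, $X,Y,Z$ are real Banach spaces. We write $U_X$ for the closed unit ball of $X$ and $B[x,r]$ for a closed ball. Products carry the maximum norm. The space $Y$ is ordered by a closed convex cone $K\neq Y$ with dual cone $K^*$. The set $C\subset Z$ is nonempty, closed and convex. We put

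$$\sigma(z^*):=\sup_{d\in C}\langle z^*,d\rangle,\qquad N(C,c):=\{z^*\in Z^*\mid \langle z^*,c\rangle=\sigma(z^*)\}\quad(c\in C).$$

We study the problem

$$(\mathcal P)\qquad \min f(x)\quad\text{subject to } g(x)\in C,$$

where $f:X\to Y$ and $g:X\to Z$. Equality constraints and convex geometric constraints are included by taking products. For $p\in Z$ let $M_p:=\{x\mid g(x)+p\in C\}$, and fix $\bar x\in M_0$. The point $\bar x$ is a local Pareto minimum if $f(x)-f(\bar x)\notin-(K\setminus\{0\})$ for all feasible $x$ near $\bar x$. If $\operatorname{int}K\ne\emptyset$, local weak minima are defined in the same way with $\operatorname{int}K$ in place of $K\setminus\{0\}$.

In this section and the next we assume:

$(A_f)$ $f$ is Fréchet differentiable at $\bar x$.

$(A_g)$ $g$ is continuously Fréchet differentiable around $\bar x$.

Set
$$T:=\nabla g(\bar x),\qquad D:=C+T(X),$$
so that $(R)$ reads $g(\bar x)\in\operatorname{int}D$. Following [6], we fix $y^*\in K^*\setminus\{0\}$ and consider

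$$L_{y^*}:=\{z^*\in N(C,g(\bar x))\mid y^*\circ\nabla f(\bar x)+T^*z^*=0\}.$$

When $C=-Q$ with $Q$ a closed convex cone, the inclusion $z^*\in N(C,g(\bar x))$ means $z^*\in Q^*$ and $\langle z^*,g(\bar x)\rangle=0$. Thus we include complementarity, as Gauvin does; it is omitted in [6]. The regularity condition of [6] is

$$(RC)\qquad z^*\in Q^*,\ T^*z^*=0\ \Rightarrow\ z^*=0.$$

By separation, it says that $T(X)+Q$ is dense. The cone $Q$ is *dually compact* if there is a compact set $E\subset Z$ such that $\|z^*\|\leqslant\sup_{z\in E}\langle z^*,z\rangle$ for all $z^*\in Q^*$.

We use two classical theorems.

- (Brøndsted–Rockafellar [5].) If $d\in C$, $\eta>0$ and $\sigma(z^*)-\langle z^*,d\rangle\leqslant\eta^2$, then there are $c\in C$ and $v^*\in N(C,c)$ with $\|c-d\|\leqslant\eta$ and $\|v^*-z^*\|\leqslant\eta$.
- (Bishop–Phelps [2].) The points of a closed convex subset of a Banach space at which some nonzero continuous linear functional attains its supremum over the set are dense in the boundary of the set.

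The sufficiency of $(R)$ is known [15,19]. We record it in the form we need, writing $T_B$ for the Bouligand tangent cone.

**Proposition 2.1.** *Assume $(R)$. There is $\delta>0$ such that the following hold whenever $\|p\|\leqslant\delta$ and $c:=g(\bar x)+p\in C$.*

(a) *$\delta\|z^*\|\leqslant\|T^*z^*\|$ for every $z^*\in N(C,c)$.*

(b) *The cone $T_B(M_p,\bar x)$ is convex, and every $x^*\in X^*$ which is nonpositive on it belongs to $T^*(N(C,c))$.*

**Proof.** The Robinson–Ursescu open mapping theorem [3, Theorem 2.70] gives $\delta>0$ with

$$g(\bar x)+2\delta U_Z\subset C+T(U_X).\tag{1}$$

Hence $c+\delta U_Z\subset C+T(U_X)$, and (a) follows. Moreover, $g+p$ satisfies $(R)$, so [3, Corollary 2.91] yields
$$T_B(M_p,\bar x)=\{u\mid Tu\in\operatorname{cl}\operatorname{cone}(C-c)\}.$$

Let $x^*$ be nonpositive on this cone. The convex function $q\mapsto\inf\{-\langle x^*,u\rangle\mid q+Tu\in C\}$ vanishes at $c$ and is bounded above on $c+\delta U_Z$. It therefore has a subgradient $z^*$ at $c$. Then $-\langle x^*,u\rangle\geqslant\langle z^*,d-Tu-c\rangle$ for all $u\in X$ and $d\in C$. This gives $T^*z^*=x^*$ and $z^*\in N(C,c)$. □

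We now describe the perturbations. Denote the size of the Taylor remainders by

$$r(u):=\|f(\bar x+u)-f(\bar x)-\nabla f(\bar x)u\|+\|g(\bar x+u)-g(\bar x)-Tu\|.$$

**Definition 2.1.** A convex $C^1$ function $\psi:[0,\infty)\to[0,\infty)$ is an *admissible gauge* if $\psi(0)=\psi'(0)=0$, $\psi(t)>0$ for $t>0$, and $r(u)/\psi(\|u\|)\to0$ as $u\to0$.

If $f$ and $g$ are $C^2$, then $\psi(t)=\varepsilon t^\alpha$ is admissible for all $\varepsilon>0$ and $1<\alpha<2$. Admissible gauges also exist in general. Indeed, put
$$\omega(t):=\min\Bigl\{1,\sup_{0<\|u\|\leqslant t}\frac{r(u)}{\|u\|}\Bigr\},\qquad \psi'(t):=t+\int_2^3\sqrt{\omega(ts)}\,ds\quad(t>0),$$
with $\psi(0)=\psi'(0)=0$. Then $\psi'$ is continuous and increasing, and $\psi(t)\geqslant\frac t2\psi'(\frac t2)\geqslant\frac t2\sqrt{\omega(t)}$.

The function $x\mapsto\psi(\|x-\bar x\|)$ is convex and is strictly differentiable at $\bar x$, with derivative zero. It is $C^1$ on $X$ if the norm is Fréchet differentiable away from the origin.

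Fix an admissible gauge $\psi$ and a vector $e\in Y$ with $\langle y^*,e\rangle=1$. For $(a^*,p)\in X^*\times Z$ consider

$$(\mathcal P_{a^*,p})\qquad\min\ f_{a^*}(x):=f(x)+\bigl(\langle a^*,x-\bar x\rangle+\psi(\|x-\bar x\|)\bigr)e\quad\text{subject to } g(x)+p\in C.$$

If $\bar x\in M_p$, the multiplier set of this problem at $\bar x$ is

$$L(a^*,p):=\{z^*\in N(C,g(\bar x)+p)\mid y^*\circ\nabla f(\bar x)+a^*+T^*z^*=0\}.$$

In particular, $L(0,0)=L_{y^*}$.

**Definition 2.2.** The set $\Sigma$ consists of all $(a^*,p)$ such that $\bar x\in M_p$ and $\bar x$ is a strict local minimizer of $y^*\circ f_{a^*}$ on $M_p$.

For $(a^*,p)\in\Sigma$ the point $\bar x$ is a local Pareto minimum of $(\mathcal P_{a^*,p})$, and also a local weak minimum if $\operatorname{int}K\neq\emptyset$.

## 3. The case of smooth data

Multiplying the norm of $Z$ by a constant affects none of the theorems below, so we suppose $\|T\|\leqslant1$. For integers $k\geqslant1$ define subsets of $Z\times X^*$ by

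$$\Gamma_k:=\{(c,T^*z^*)\mid c\in C,\ z^*\in N(C,c),\ \|z^*\|\leqslant k\},\qquad\Gamma:=\bigcup_k\Gamma_k.$$

Each $\Gamma_k$ is norm closed. Indeed, if $(c_n,T^*z_n^*)\to(c,x^*)$ with $z_n^*\in N(C,c_n)$ and $\|z_n^*\|\leqslant k$, then any weak$^*$ cluster point $z^*$ of $(z_n^*)$ satisfies $\|z^*\|\leqslant k$, $z^*\in N(C,c)$ and $T^*z^*=x^*$.

These sets are linked to our problem by the isometry

$$J(a^*,p):=\bigl(g(\bar x)+p,\ -y^*\circ\nabla f(\bar x)-a^*\bigr).$$

One has $J(a^*,p)\in\Gamma_k$ exactly when $\bar x\in M_p$ and $L(a^*,p)$ has an element of norm at most $k$.

We first show that fast approximation by the sets $\Gamma_k$ is enough for optimality.

**Proposition 3.1.** *There is a decreasing sequence of positive numbers $(\theta_k)$ with the following property. If $\pi\in Z\times X^*$ and $\operatorname{dist}(\pi,\Gamma_k)<\theta_k$ for all large $k$, then $\pi\in J(\Sigma)$. In particular, $\Gamma\subset J(\Sigma)$.*

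**Proof.** Choose $1\geqslant t_1>t_2>\cdots$, tending to $0$, such that

$$(k+\|y^*\|)\,r(u)\leqslant\tfrac14\psi(\|u\|)\quad\text{for }\|u\|\leqslant t_k,$$

and put $\theta_k:=\psi(t_{k+1})/(4k)$.

Let $\pi=(c,x^*)=J(a^*,p)$ be as in the statement. Since $\theta_k\to0$, we have $c\in C$, that is, $\bar x\in M_p$. For large $k$ choose $c_k\in C$ and $z_k^*\in N(C,c_k)$ with
$$\|z_k^*\|\leqslant k,\qquad\|c-c_k\|<\theta_k,\qquad\|x^*-T^*z_k^*\|<\theta_k.$$

Suppose that $\bar x+u\in M_p$ and $t_{k+1}<\|u\|\leqslant t_k$. From $\langle z_k^*,g(\bar x+u)+p-c_k\rangle\leqslant0$ we get $\langle T^*z_k^*,u\rangle\leqslant k\,r(u)+k\theta_k$. Hence

$$\langle x^*,u\rangle\leqslant k\,r(u)+2k\theta_k\leqslant k\,r(u)+\tfrac12\psi(\|u\|).$$

It follows that

$$\langle y^*,f_{a^*}(\bar x+u)-f_{a^*}(\bar x)\rangle\geqslant-\langle x^*,u\rangle-\|y^*\|r(u)+\psi(\|u\|)\geqslant\tfrac14\psi(\|u\|)>0 .$$

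This covers every small $u\neq0$ with $\bar x+u\in M_p$, so $(a^*,p)\in\Sigma$. □

The next four statements involve only $T$ and $C$. They rely on a penalized problem which produces points of $\Gamma$ near a given one.

Fix $\pi_0=(c_0,x_0^*)\in\Gamma_k$, a number $\varepsilon\in(0,1]$ and an integer $j\geqslant k+1$. For $q\in Z$ and $(u,d)\in X\times C$ write $w:=q+Tu-d$, and put

$$F_q(u,d):=\varepsilon\|u\|-\langle x_0^*,u\rangle+j\|w\|,\qquad V_j(q):=\inf_{X\times C}F_q .$$

For $z^*$ with $\|z^*\|\leqslant j$ and $\|T^*z^*-x_0^*\|\leqslant\varepsilon$, define the duality gap

$$\Delta_q(u,d,z^*):=F_q(u,d)-\langle z^*,q\rangle+\sigma(z^*).$$

It is a sum of three nonnegative terms:

$$\Delta_q=\bigl[\varepsilon\|u\|+\langle T^*z^*-x_0^*,u\rangle\bigr]+\bigl[j\|w\|-\langle z^*,w\rangle\bigr]+\bigl[\sigma(z^*)-\langle z^*,d\rangle\bigr].\tag{2}$$

We call such a triple $(u,d,z^*)$ *$\eta$-optimal for $q$* if $\Delta_q(u,d,z^*)<\eta^2$.

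**Lemma 3.1.** *The function $V_j$ is finite, convex and $j$-Lipschitz, and*

$$V_j(q)\leqslant(\varepsilon+\|x_0^*\|)\|u\|\quad\text{whenever } q+Tu\in C.\tag{3}$$

*For $q\in Z$ and $0<\eta\leqslant1$, the $\eta$-optimal triples form a nonempty convex set. Each of them satisfies*

$$F_q(u,d)\leqslant V_j(q)+\eta^2,\qquad \varepsilon\|u\|-\langle x_0^*,u\rangle\leqslant\eta^2-\langle T^*z^*,u\rangle,\tag{4}$$

$$\|d-q\|\leqslant\|u\|+\|w\|\leqslant\varepsilon^{-1}\bigl(V_j(q)+k\|q-c_0\|+\eta^2\bigr),\tag{5}$$

*and some point of $\Gamma_{j+1}$ lies within distance $\eta$ of $(d,T^*z^*)$.*

**Proof.** Write $x_0^*=T^*z_0^*$ with $z_0^*\in N(C,c_0)$ and $\|z_0^*\|\leqslant k$. Then
$$\langle x_0^*,u\rangle=\langle z_0^*,w+d-q\rangle\leqslant k\|w\|+k\|q-c_0\|.$$
Since $j-k\geqslant1\geqslant\varepsilon$, this gives

$$F_q(u,d)\geqslant\varepsilon(\|u\|+\|w\|)-k\|q-c_0\|.\tag{6}$$

Thus $V_j$ is finite. Its convexity, its Lipschitz property and (3) follow from the definition.

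Let $z^*$ be a subgradient of $V_j$ at $q$. Then $\|z^*\|\leqslant j$, and for all $(u,d)\in X\times C$,

$$\varepsilon\|u\|-\langle x_0^*,u\rangle\geqslant V_j(d-Tu)\geqslant V_j(q)+\langle z^*,d-Tu-q\rangle .$$

Varying $u$ gives $\|T^*z^*-x_0^*\|\leqslant\varepsilon$. Taking $u=0$ gives $\langle z^*,q\rangle-\sigma(z^*)\geqslant V_j(q)$. Hence $\inf\Delta_q=0$, and $\eta$-optimal triples exist. They form a convex set because $\Delta_q$ is convex.

Now let $(u,d,z^*)$ be any $\eta$-optimal triple. Since $\Delta_q(\cdot,\cdot,z^*)\geqslant0$, we have $\langle z^*,q\rangle-\sigma(z^*)\leqslant V_j(q)$. This proves the first inequality in (4), and then (5) follows from (6). The first bracket in (2) gives the second inequality in (4). The last bracket and the Brøndsted–Rockafellar theorem give the required point of $\Gamma_{j+1}$. □

The following lemma is the main step. The order of its quantifiers matters: $k'$ is chosen before $\delta$.

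**Lemma 3.2.** *Let $\pi_0\in\Gamma_k\cap\operatorname{cl}(\Gamma\setminus\Gamma_k)$ and $0<\rho\leqslant1$. There is $k'>k$ such that for every $\delta>0$ one can find*
$$\pi'\in\Gamma_k,\qquad\pi''\in(\Gamma_{k'}\setminus\Gamma_k)\cap B[\pi_0,\rho],\qquad\|\pi'-\pi''\|\leqslant\delta.$$

**Proof.** Write $\pi_0=(c_0,T^*z_0^*)$ with $z_0^*\in N(C,c_0)$ and $\|z_0^*\|\leqslant k$. Put $\varepsilon:=\rho/2$. Choose $\pi_1=(c_1,T^*z_1^*)\in\Gamma\setminus\Gamma_k$, with $z_1^*\in N(C,c_1)$, such that $s:=\|\pi_1-\pi_0\|$ satisfies $s+ks/\varepsilon<\varepsilon$. Fix an integer $j\geqslant\max\{k+1,\|z_1^*\|\}$ and set $k':=j+1$.

Given $\delta>0$, take $0<\eta\leqslant\min\{\varepsilon,\delta/3\}$ with $s+(ks+\eta^2)/\varepsilon\leqslant\varepsilon$. For $t\in[0,1]$ let $W_t$ be the set of $\eta$-optimal triples for $q_t:=(1-t)c_0+tc_1$. As $q_t\in C$, relation (3) gives $V_j(q_t)\leqslant0$. By (5), every triple in $W:=\bigcup_tW_t$ satisfies

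$$\|(d,T^*z^*)-\pi_0\|\leqslant\varepsilon .$$

Each $W_t$ is nonempty and convex, and a triple in $W_t$ belongs to $W_{t'}$ for all $t'$ near $t$. Since $[0,1]$ is connected, any two triples of $W$ can be joined by a polygonal path in $W$. Moreover, $(0,c_0,z_0^*)\in W_0$ and $(0,c_1,z_1^*)\in W_1$, because both gaps are zero. We can therefore join these two triples by a finite sequence in $W$ whose steps have length at most $\eta$.

For each intermediate triple choose, by Lemma 3.1, a point of $\Gamma_{k'}$ within $\eta$ of $(d,T^*z^*)$. This produces a finite sequence in $\Gamma_{k'}\cap B[\pi_0,\rho]$, with steps of length at most $3\eta\leqslant\delta$. It starts at $\pi_0\in\Gamma_k$ and ends at $\pi_1\notin\Gamma_k$. Let $\pi''$ be its first term outside $\Gamma_k$, and let $\pi'$ be the preceding term. □

**Proposition 3.2.** *Let $O\subset Z\times X^*$ be an open set which meets $\Gamma$, and suppose that $\Gamma\cap O\subset\operatorname{cl}(\Gamma\setminus\Gamma_k)$ for every $k$. Then for every nonincreasing sequence of positive numbers $(\theta_k)$ there is $\pi\in O\setminus\Gamma$ such that $\operatorname{dist}(\pi,\Gamma_k)<\theta_k$ for all large $k$.*

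**Proof.** Choose $k_0$, $\pi_0\in\Gamma_{k_0}$ and $\rho_0\in(0,1]$ with $B[\pi_0,2\rho_0]\subset O$.

Suppose that $\pi_n\in\Gamma_{k_n}\cap O$ and $\rho_n$ have been chosen. Lemma 3.2 first provides $k_{n+1}>k_n$. Then, for $\delta_n:=\theta_{k_{n+1}}/3$, it provides points

$$\pi_n'\in\Gamma_{k_n},\qquad\pi_{n+1}\in(\Gamma_{k_{n+1}}\setminus\Gamma_{k_n})\cap B[\pi_n,\rho_n],\qquad\|\pi_n'-\pi_{n+1}\|\leqslant\delta_n .$$

As $\Gamma_{k_n}$ is closed, we can take $0<\rho_{n+1}\leqslant\frac12\min\{\rho_n,\delta_n\}$ such that $B[\pi_{n+1},2\rho_{n+1}]$ misses $\Gamma_{k_n}$.

The balls $B[\pi_n,2\rho_n]$ are nested and their radii tend to zero. Their common point $\pi$ lies in $O$ and in no $\Gamma_{k_n}$, so $\pi\notin\Gamma$. Finally, for $k_n\leqslant k\leqslant k_{n+1}$,

$$\operatorname{dist}(\pi,\Gamma_k)\leqslant\|\pi-\pi_n'\|\leqslant2\delta_n<\theta_{k_{n+1}}\leqslant\theta_k.\qquad\square$$

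We turn to the opposite situation, in which the smallest multipliers are bounded on an open set.

**Proposition 3.3.** *Let $O$ be open, $\Gamma\cap O\subset\Gamma_k$ and $\pi_0=(c_0,x_0^*)\in\Gamma\cap O$. Then every $q\in\operatorname{cl}D$ sufficiently close to $c_0$ has the form $q=c-Tu$, where $u\in X$ and $(c,x^*)\in\Gamma\cap O$ for some $x^*$. In particular, $D$ and $\operatorname{cl}D$ coincide near $c_0$.*

**Proof.** For $0<\varepsilon\leqslant1$ put $\delta(\varepsilon):=\varepsilon^2/(4k)$. We first prove an approximate statement, valid for any center $\pi_0\in\Gamma\cap O$.

*Claim.* Suppose that $B[\pi_0,2\varepsilon]\subset O$, $q\in\operatorname{cl}D$ and $\|q-c_0\|<\delta(\varepsilon)$. Then $\|q+Tu-c\|$ can be made arbitrarily small with $\|u\|\leqslant\varepsilon$ and $(c,x^*)\in\Gamma\cap B[\pi_0,2\varepsilon]$.

It suffices to treat $q\in D$. Put $\beta:=\varepsilon^2/4$. The functions $V_j$ increase with $j$, and their supremum $V$ is convex and lower semicontinuous. By (3), $V$ is finite on the segment $[c_0,q]\subset D$ and $V(c_0)\leqslant0$. Hence the restriction of $V$ to this segment is continuous.

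Consider a point $q'\in[c_0,q]$ with $V(q')\leqslant\beta$. For each even $j\geqslant2k+2$ take an $\eta_j$-optimal triple $(u_j,d_j,z_j^*)$ for $q'$, where $\eta_j^2\leqslant\beta$ and $\eta_j\to0$. Write $w_j:=q'+Tu_j-d_j$. By (5),
$$\|u_j\|\leqslant\tfrac34\varepsilon,\qquad\|d_j-c_0\|\leqslant\tfrac34\varepsilon+\delta(\varepsilon)\leqslant\varepsilon.$$

Lemma 3.1 gives a point $(\hat c_j,\hat x_j^*)\in\Gamma$ within $\eta_j$ of $(d_j,T^*z_j^*)$. This point lies in $B[\pi_0,2\varepsilon]$, hence in $\Gamma_k$. Thus $\hat x_j^*=T^*v_j^*$ with $v_j^*\in N(C,\hat c_j)$ and $\|v_j^*\|\leqslant k$.

The first inequality in (4) implies
$$V_{j/2}(q')\leqslant V_j(q')+\eta_j^2-\tfrac j2\|w_j\|.$$
Since $V_j(q')$ has a finite limit, $j\|w_j\|\to0$. In particular,

$$q'+Tu_j-\hat c_j\to0.\tag{7}$$

Using the second inequality in (4), then (7), and then $v_j^*\in N(C,\hat c_j)$, we obtain

$$\begin{aligned}V_j(q')&\leqslant\varepsilon\|u_j\|-\langle x_0^*,u_j\rangle+j\|w_j\|\leqslant-\langle v_j^*,Tu_j\rangle+o(1)\\&=\langle v_j^*,q'-\hat c_j\rangle+o(1)\leqslant\langle v_j^*,q'-c_0\rangle+o(1).\end{aligned}$$

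Therefore $V(q')\leqslant k\|q'-c_0\|<\beta$. So $V$ never takes the value $\beta$ on the segment, and by continuity $V(q)<\beta$. We may thus take $q'=q$, and (7) proves the claim.

Now choose $\varepsilon_0\in(0,1]$ with $B[\pi_0,4\varepsilon_0]\subset O$, and put $\varepsilon_n:=2^{-n}\varepsilon_0$. Let $q_0:=q\in\operatorname{cl}D$ satisfy $\|q-c_0\|<\delta(\varepsilon_0)$. The set $\operatorname{cl}D$ is invariant under translations by $T(X)$. Hence the claim can be applied repeatedly, with center $\pi_n$ and parameter $\varepsilon_n$. It yields $u_n\in X$, $q_{n+1}:=q_n+Tu_n$ and $\pi_{n+1}=(c_{n+1},x_{n+1}^*)\in\Gamma$ with

$$\|u_n\|\leqslant\varepsilon_n,\qquad\|\pi_{n+1}-\pi_n\|\leqslant2\varepsilon_n,\qquad\|q_{n+1}-c_{n+1}\|<\delta(\varepsilon_{n+1}).$$

All the balls $B[\pi_n,2\varepsilon_n]$ lie in $B[\pi_0,4\varepsilon_0]$. Thus $(\pi_n)$ converges to a point $(c,x^*)\in\Gamma_k\cap O$, and $q+T(\sum_nu_n)=c$. □

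We can now say what the mere existence of multipliers implies.

**Theorem 3.1.** *Assume $(A_f)$ and $(A_g)$, and let $\psi$ be an admissible gauge. Let $\Omega\subset X^*\times Z$ be open, and suppose that $L(a^*,p)\neq\emptyset$ for all $(a^*,p)\in\Sigma\cap\Omega$. Then there is a relatively open dense subset $\Sigma_0$ of $\Sigma\cap\Omega$ such that, for every $(a^*,p)\in\Sigma_0$:*

(a) *the function $\operatorname{dist}(0,L(\cdot,\cdot))$ is bounded on a neighborhood of $(a^*,p)$ in $\Sigma$;*

(b) *the set $C+\nabla g(\bar x)(X)$ coincides with its closure near $g(\bar x)+p$.*

**Proof.** The hypothesis and Proposition 3.1 give $J(\Sigma\cap\Omega)=\Gamma\cap J(\Omega)$. Let $\Sigma_0$ be the set of points of $\Sigma\cap\Omega$ whose image under $J$ has an open neighborhood $O\subset J(\Omega)$ with $\Gamma\cap O\subset\Gamma_k$ for some $k$. This set is relatively open. Its points satisfy (a) by definition, and (b) by Proposition 3.3.

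Suppose that $\Sigma_0$ is not dense. Then some open set $O\subset J(\Omega)$ satisfies the hypotheses of Proposition 3.2. Apply that proposition with the sequence $(\theta_k)$ of Proposition 3.1. We obtain a point of $J(\Sigma\cap\Omega)$ outside $\Gamma$, which is a contradiction. □

The next result is the announced form of Gauvin's theorem.

**Theorem 3.2.** *Assume $(A_f)$ and $(A_g)$, and let $\psi$ be an admissible gauge. Suppose that $L_{y^*}\ne\emptyset$, or that $\bar x$ is a local minimizer of $y^*\circ f$ on $M_0$. The following assertions are equivalent:*

(i) *Robinson's condition $(R)$ holds at $\bar x$;*

(ii) *there is $\kappa>0$ such that $\emptyset\neq L(a^*,p)\subset\kappa U_{Z^*}$ for all $(a^*,p)\in\Sigma$ near $(0,0)$;*

(iii) *$L(a^*,p)$ is nonempty and bounded for each $(a^*,p)\in\Sigma$ near $(0,0)$.*

**Proof.** Assume (i). For $(a^*,p)\in\Sigma$ the functional $-y^*\circ\nabla f(\bar x)-a^*$ is nonpositive on $T_B(M_p,\bar x)$. Hence (ii) follows from Proposition 2.1. Clearly (ii) implies (iii).

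Assume that (iii) holds on an open neighborhood $\Omega$ of $(0,0)$. Under either hypothesis on $\bar x$ we have $(0,0)\in\Sigma$; in the first case this comes from Proposition 3.1. By (iii), $J(0,0)\in\Gamma$.

We observe that *if $(c,x^*)\in\Gamma\cap J(\Omega)$, then no nonzero $z^*$ attains its supremum over $D$ at $c$.* Indeed, such a functional would satisfy $T^*z^*=0$ and $z^*\in N(C,c)$. Adding its positive multiples to a multiplier would make $L(J^{-1}(c,x^*))$ unbounded, although $J^{-1}(c,x^*)\in\Sigma\cap\Omega$.

The proof of Theorem 3.1 provides an integer $k$ and an open set $O\subset J(\Omega)$ with $\emptyset\neq\Gamma\cap O\subset\Gamma_k$. Take $(c_0,x_0^*)\in\Gamma\cap O$, and suppose that $c_0$ is a boundary point of $\operatorname{cl}D$. By the Bishop–Phelps theorem there are points $q\in\operatorname{cl}D$, arbitrarily close to $c_0$, at which a nonzero $z^*$ attains its supremum over $\operatorname{cl}D$. Proposition 3.3 gives $q=c-Tu$ with $(c,x^*)\in\Gamma\cap O$. Since $T^*z^*=0$, the supremum is also attained at $c$. This contradicts the observation.

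Hence $c_0\in\operatorname{int}\operatorname{cl}D$, and Proposition 3.3 gives $c_0\in\operatorname{int}D$. So the convex set $D$ has nonempty interior. If $g(\bar x)\notin\operatorname{int}D$, the separation theorem gives a nonzero functional attaining its supremum over $D$ at $g(\bar x)$. This contradicts the observation applied to $J(0,0)$, and (i) follows. □

**Remark 3.1.** Theorem 3.1 and the implication (iii) ⇒ (i) use only the Fréchet differentiability of $g$ at the point $\bar x$.

Under the regularity condition of [6] we obtain an alternative.

**Corollary 3.1.** *Let $Y=\mathbb R$, $K=\mathbb R_+$, $y^*=e=1$ and $C=-Q$, where $Q$ is any closed convex cone. Assume $(A_f)$, $(A_g)$ and $(RC)$. Let $\bar x$ be a local solution of $(\mathcal P)$ and let $\psi$ be an admissible gauge. Then exactly one of the following holds.*

(a) *$\nabla g(\bar x)(X)+Q=Z$.*

(b) *There are arbitrarily small $(a^*,p)$ such that $\bar x$ is a strict local solution of $(\mathcal P_{a^*,p})$, and yet no nonzero pair $(\lambda,z^*)\in\mathbb R_+\times N(-Q,g(\bar x)+p)$ satisfies*
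$$\lambda(\nabla f(\bar x)+a^*)+z^*\circ\nabla g(\bar x)=0.$$

**Proof.** Condition (a) implies $(R)$, which excludes (b) by Theorem 3.2.

Suppose that (b) fails. Then a nonzero pair $(\lambda,z^*)$ exists for every small $(a^*,p)\in\Sigma$, and $(RC)$ forces $\lambda>0$. Hence $L(a^*,p)\neq\emptyset$. By $(RC)$ the set $D=T(X)-Q$ is dense. Since $(0,0)\in\Sigma$, Theorem 3.1(b) shows that $D$ has an interior point. A dense convex set with an interior point is the whole space, so (a) holds. □

For weak minima we get a counterpart of [6, Corollary 3.2] with no assumption on the constraint cone or on the dual unit ball of $Z$.

**Corollary 3.2.** *Assume $(A_g)$ and $\operatorname{int}K\neq\emptyset$. Then $(R)$ holds if and only if the following is true for all small $p$ with $\bar x\in M_p$. Whenever $f:X\to Y$ is strictly differentiable at $\bar x$ and has a local weak minimum on $M_p$ at $\bar x$, there is $y^*\in K^*\setminus\{0\}$ for which the multiplier set of this problem is nonempty and bounded.*

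**Proof.** Assume $(R)$. Weak minimality implies that the convex cone $\nabla f(\bar x)(T_B(M_p,\bar x))$ misses $-\operatorname{int}K$, as in [6, Proposition 3.1]. Separation gives $y^*\in K^*\setminus\{0\}$ such that $y^*\circ\nabla f(\bar x)$ is nonnegative on $T_B(M_p,\bar x)$. Proposition 2.1 now applies.

Conversely, take $e\in\operatorname{int}K$ and $y^*\in K^*$ with $\langle y^*,e\rangle=1$, and consider the perturbations of the objective $f=0$. Every $v^*\in K^*\setminus\{0\}$ has $\langle v^*,e\rangle>0$. The multiplier set of $(\mathcal P_{a^*,p})$ associated with $v^*$ is $\langle v^*,e\rangle L(a^*,p)$. Thus condition (iii) of Theorem 3.2 holds. □

The following examples show the role of each ingredient of condition (iii). In them, $S:\ell_2\to\ell_2$ is the operator $Sx=(x_n/n)$, whose range is dense and not closed.

**Example 3.1.** In the three cases below, $f=0$ is scalar, $\bar x=0$, and $(R)$ fails.

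(a) *The objective must be tilted.* Take $g=S$ and $C=\{0\}$. Only $p=0$ keeps $\bar x$ feasible, and $L(0,0)=\{0\}$.

(b) *The right-hand side must be shifted.* Take $X=\mathbb R$, $C=-\ell_2^+$, and $g(x)=(x-1)b$ with $b=(2^{-n})$. Condition $(RC)$ holds. If $(a^*,0)\in\Sigma$, then $a^*=0$ and $L(a^*,0)=\{0\}$.

(c) *Existence alone is not enough.* Take $X=L^2(0,1)$, $C=-(L^2_+\times L^2_+)$ and $g(x)=(x-1,-x-1)$. Each nonempty $M_p$ is an order interval, and the positive and negative parts of a normal vector to it form a multiplier. So multipliers exist throughout $\Sigma$, and they are unique when $p=0$. The set $D=\{(z_1,z_2)\mid z_1+z_2\leqslant0\}$ is closed, in accordance with Theorem 3.1, but its interior is empty.

For $C^2$ data the gauge $t^\alpha$ is admissible when $1<\alpha<2$. The next example shows that Theorems 3.1 and 3.2 fail for $\alpha=2$, even if all $C^2$ objectives and all right-hand sides are allowed. A second-order term compensates for a deficient derivative, as in Avakov's theory of abnormal problems [1].

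**Example 3.2.** Let $X=\ell_2\times\ell_2\times\ell_2(\ell_2)$, here with its Hilbert norm. Let $Z=\ell_2$, $C=\{0\}$ and

$$g(v,a,b):=Sv+\sum_na_nb_n .$$

This is a continuous polynomial of degree two, and the range of $\nabla g(0)$ is dense and not closed. We claim that *for every $p$, every $C^2$ function $\varphi:X\to\mathbb R$ and every local minimizer $x=(v,a,b)$ of $\varphi$ on $M_p$, there is exactly one Lagrange multiplier.*

Uniqueness holds because $\nabla g(x)$ has dense range. If $a\neq0$, then $\nabla g(x)$ is onto and existence is classical.

Suppose that $a=0$. Take $h=(v',a',b')$, where $a'$ and $b'$ have finitely many nonzero terms. For small $t>0$ put

$$z_t:=g(x+th)-g(x)=t\nabla g(x)h+O(t^2),\qquad s:=\|z_t\|^{1/2}.$$

For large $N$, the $N$th terms of the second and third components of $x+th$ are $0$ and $b_N$. Replace them by $s$ and $-z_t/s$, or both by $0$ if $z_t=0$. This changes the value of $g$ by $-z_t$, so the resulting point $x_N$ is feasible. As $N\to\infty$,
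$$x_N-x\to th\ \text{ weakly},\qquad\|x_N-x\|^2\to t^2\|h\|^2+2\|z_t\|.$$

With a constant $m$ depending only on $\varphi$ and $x$, local minimality gives
$$0\leqslant\nabla\varphi(x)(x_N-x)+m\|x_N-x\|^2.$$
Let $N\to\infty$, divide by $t$, and let $t\downarrow0$. We obtain $-\nabla\varphi(x)h\leqslant2m\|\nabla g(x)h\|$. By density this holds for all $h\in X$. Hence $\nabla g(x)h\mapsto-\nabla\varphi(x)h$ is a well-defined bounded linear functional on the range of $\nabla g(x)$. Its extension to $Z$ is a multiplier.

## 4. The case of nonsmooth convex data

Let $G:X\rightrightarrows Z$ have a closed convex graph, and consider the constraint $z\in G(x)$. For $(x,z)\in\operatorname{Gr}G$, the coderivatives used in [6] all reduce to

$$D^*G(x,z)(z^*)=\{x^*\mid(x^*,-z^*)\in N(\operatorname{Gr}G,(x,z))\}.$$

By the Robinson–Ursescu theorem, $G$ is metrically regular at $(\bar x,\bar z)\in\operatorname{Gr}G$ exactly when $\bar z\in\operatorname{int}G(X)$. The usual coderivative criteria for this property involve either a uniform estimate on a neighborhood or a normal compactness condition [12, Chapter 4]. The following one involves neither.

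**Theorem 4.1.** *Let $G$ have a closed convex graph and let $(\bar x,\bar z)\in\operatorname{Gr}G$. Then $\bar z\in\operatorname{int}G(X)$ if and only if the set*
$$\{z^*\in Z^*\mid x^*\in D^*G(x,z)(z^*)\}$$
*is nonempty and bounded for all $(x,z)\in\operatorname{Gr}G$ near $(\bar x,\bar z)$ and all $x^*\in N(G^{-1}(z),x)$.*

**Proof.** Apply Theorem 3.2 to the scalar objective $f=0$, with $y^*=e=1$, $C=\operatorname{Gr}G$ and $g(\xi)=(\xi,\bar z)$. The remainders vanish, so $\psi(t)=t^2$ is admissible. Here $D=X\times G(X)$, so $(R)$ means $\bar z\in\operatorname{int}G(X)$.

For $p=(x-\bar x,z-\bar z)$ the feasible set is the convex set $G^{-1}(z)+\bar x-x$. Hence $(-x^*,p)\in\Sigma$ exactly when $(x,z)\in\operatorname{Gr}G$ and $x^*\in N(G^{-1}(z),x)$. In that case

$$L(-x^*,p)=\{(x^*,-z^*)\mid x^*\in D^*G(x,z)(z^*)\}.$$

The restriction to small $x^*$ is removed by positive homogeneity. □

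For coercive convex problems on reflexive spaces, the objective need not be perturbed at all. Let $\varphi:X\to\mathbb R$ be continuous and convex, for instance $\varphi=y^*\circ f$ with $f$ continuous and $K$-convex. Put

$$v(z):=\inf\{\varphi(x)\mid z\in G(x)\}.$$

A Lagrange multiplier for the right-hand side $z\in G(X)$ is a functional $z^*$ such that
$$v(z)=\inf\{\varphi(x)+\langle z^*,z'-z\rangle\mid z'\in G(x)\}.$$
Equivalently, $-z^*\in\partial v(z)$.

**Theorem 4.2.** *Suppose that $X$ is reflexive, $G$ has a closed convex graph, and $\varphi$ is continuous and convex with bounded sublevel sets. Let $\bar z\in G(X)$. Then $\bar z\in\operatorname{int}G(X)$ if and only if the multiplier set is nonempty and bounded for every $z\in G(X)$ near $\bar z$.*

**Proof.** The function $v$ is convex with domain $G(X)$. By weak compactness of the sublevel sets of $\varphi$, it is proper and lower semicontinuous. It is therefore locally Lipschitz on the interior of its domain, which proves one implication.

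Conversely, suppose that the condition on the multipliers holds in an open ball $W$ centered at $\bar z$. Then no nonzero functional attains its supremum over $G(X)$ at a point of $W$, since it would make the subdifferential at that point unbounded.

The Baire space $\mathcal E:=\operatorname{epi}v\cap(W\times\mathbb R)$ is the union of its closed subsets

$$\mathcal E_k:=\{(z,t)\in\mathcal E\mid v(z)\leqslant v(z')+k\|z-z'\|\ \text{for all } z'\in Z\}.$$

So some $\mathcal E_k$ has an interior point $(z_0,t_0)$ relative to $\mathcal E$. After increasing $t_0$ slightly, we may suppose $t_0>v(z_0)$. Choose $B:=B[z_0,\delta]\subset W$ so small that $k\delta<t_0-v(z_0)$, and that $(z,t_0)\in\mathcal E_k$ whenever $z\in B$ and $v(z)\leqslant t_0$. For these $z$ we have $v(z)\leqslant v(z_0)+k\delta<t_0$.

Thus $v$ omits the value $t_0$ on $B$. Being continuous on segments of its domain, $v$ is less than $t_0$ on $G(X)\cap B$. Consequently,
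$$G(X)\cap B=\{z\in B\mid v(z)\leqslant t_0\},$$
and this set is closed.

If $z_0$ were a boundary point of this set, the Bishop–Phelps theorem would give a support point of it in the interior of $B$. By convexity this would be a support point of $G(X)$, which is impossible. So $G(X)$ has nonempty interior. As $\bar z$ is not a support point, the separation theorem gives $\bar z\in\operatorname{int}G(X)$. □

## 5. Application

The derivative of the constraint is compact when there are finitely many decision variables, and also in many control problems. For each such constraint, stable boundedness of the multipliers forces the cone to have the properties assumed in [6].

**Theorem 5.1.** *In the setting of Theorem 3.2, let $C=-Q$ for a closed convex cone $Q$, and suppose that $\nabla g(\bar x)$ is compact. If condition* (iii) *holds, then $Q$ is dually compact.*

*Suppose, in addition, that some $q\in Q$ satisfies $\langle z^*,q\rangle>0$ for all $z^*\in Q^*\setminus\{0\}$. Then $\operatorname{int}Q\neq\emptyset$, and $g(\bar x)+\nabla g(\bar x)u\in-\operatorname{int}Q$ for some $u\in X$.*

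**Proof.** By Theorem 3.2, $(R)$ holds, and so does (1). The set
$$E:=(2\delta)^{-1}\operatorname{cl}\bigl(T(U_X)-g(\bar x)\bigr)$$
is compact, and $U_Z\subset E-Q$. Hence $\|z^*\|\leqslant\sup_{z\in E}\langle z^*,z\rangle$ for all $z^*\in Q^*$.

Suppose that $z_n^*\in Q^*$, $\|z_n^*\|=1$ and $\langle z_n^*,q\rangle\to0$. A subnet converges weakly$^*$ to some $z^*\in Q^*$, and the convergence is uniform on the compact set $E$. Thus $z^*\neq0$ and $\langle z^*,q\rangle=0$, which is excluded.

So there is $\gamma>0$ with $\langle z^*,q\rangle\geqslant\gamma\|z^*\|$ on $Q^*$. The bipolar theorem gives $q+\gamma U_Z\subset Q$. Finally, $(R)$ gives $g(\bar x)+tq\in T(X)-Q$ for small $t>0$, and this proves the last assertion. □

As an illustration of Corollary 3.1, let $\Lambda$ be a bounded domain in $\mathbb R^2$ or $\mathbb R^3$. For a control $x\in X=L^2(\Lambda)$, let $y_x\in H_0^1(\Lambda)$ solve $-\Delta y+y^3=x$. Let $Z$ be $H^1_0(\Lambda)$, or $L^r(\Lambda)$ with $1\leqslant r\leqslant6$, and let $Q$ be its cone of nonnegative functions. Given $b\in Z$ and a $C^2$ cost $f:X\to\mathbb R$, consider

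$$(\mathcal P_{app})\qquad\min f(x)\quad\text{subject to } y_x\leqslant b .$$

The map $y\mapsto-\Delta y+y^3$ is a smooth diffeomorphism of $H_0^1$ onto $H^{-1}$. So $g(x)=y_x-b$ is smooth, $\nabla g(\bar x)$ has dense range, and $(RC)$ holds. The solutions of $-\Delta w+3y_{\bar x}^2w=u$ with $u\in L^2$ are bounded [17], whereas $Z$ contains functions which are not essentially bounded below. Therefore $\nabla g(\bar x)(X)+Q\neq Z$.

Let $\bar x$ be any local solution, and let $\varepsilon>0$ and $1<\alpha<2$. Corollary 3.1 gives arbitrarily small $a\in L^2$ and $p\in Z$ such that $\bar x$ is a strict local solution of

$$\min\ f(x)+\langle a,x\rangle+\varepsilon\|x-\bar x\|^\alpha\quad\text{subject to } y_x\leqslant b-p,$$

and this problem has no nonzero Fritz John pair in $\mathbb R_+\times Z^*$ at $\bar x$.

## 6. Conclusions

For smooth data, Gauvin's equivalence holds in every Banach space and for every closed convex constraint set, once nonemptiness and boundedness are required of the nearby problems $(\mathcal P_{a^*,p})$, $(a^*,p)\in\Sigma$, and not of one problem alone. Neither the tilt nor the shift can be omitted in general, and for $C^2$ data the restriction $\alpha<2$ on the gauge is sharp. For coercive convex problems on reflexive spaces, shifts alone suffice.

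Two questions are not settled here. Theorem 3.1 gives necessary conditions for the stable existence of multipliers when boundedness is not required, but it does not give a characterization. We have also not treated constraints which are both nonsmooth and nonconvex.
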